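# Sample Reuse Requires Memory: The Optimal Tradeoff for Policy Identification in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to identify an $\epsilon$-optimal policy from a given class of $K$ policies in a tabular MDP with $S$ states, $A$ actions and horizon $H$. Testing each policy separately takes about $KH^2/\epsilon^2$ episodes and almost no memory. Sharing data through an estimated model takes about $SAH^3/\epsilon^2$ episodes. Can a model-free learner share data equally well? We show that it cannot. For $SAH\le K\le\min\{S^2AH,\,SAH^3/\epsilon^2\}$, the minimax sample complexity with $B$ bits of memory is

$$\widetilde\Theta\left(\frac{SAH^3}{\epsilon^2}\Big(1+\frac{K}{SAH+B}\Big)\right).$$

Thus a learner with the memory of a Q-table does no better, in the worst case, than one that tests each policy separately. For classes of polynomial size, the optimal rate requires essentially enough memory to hold a score for every policy, the whole model, or the whole dataset. The lower bound is unconditional and allows fully adaptive sampling, even from a generative model. No such tradeoff occurs in contextual bandits or when the transitions are known.

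## 1 Introduction

A company with thousands of candidate pricing rules would like to find the best one without running thousands of experiments. If its system is a Markov decision process (MDP), this is possible. A transition observed under one policy is evidence about every policy that visits the same state and action, so the cost of the search can be logarithmic in the number of candidates.

Narang, Wagenmaker, Ratliff and Jamieson [1] study this problem and ask what has to be learned about the environment. Their algorithm, Perp, estimates one reference policy and the deviations of the other policies from it. However, it computes those deviations from an estimate of the entire transition kernel. This raises a second question: *how much of the environment has to be remembered?*

There are reasons to expect that little is needed. In a contextual bandit, one counter per context and action suffices to compare any number of policies. In an MDP where every policy is allowed, variants of Q-learning attain minimax rates while storing $O(SAH)$ numbers [8, 9]. Such algorithms are called *model-free*, because their memory is $o(S^2AH)$, less than the size of the model [6, 7].

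Restricting the policy class changes the answer. Take $A=2$, $H=\Theta(\log S)$, $K=S^2$ and $\epsilon\le S^{-1/2}$. Up to logarithms, our results give the following minimax rates.

| Memory (bits) | Episodes |
|---|---|
| logarithmic | $S^2/\epsilon^2$ |
| $S$ (a Q-table) | $S^2/\epsilon^2$ |
| $S^{3/2}$ | $S^{3/2}/\epsilon^2$ |
| $S^2$ (a model) or more | $S/\epsilon^2$ |

**Contributions.**

1. We prove a memory–sample lower bound for every learner, with no restriction on its computation or its choice of experiments (Theorem 1).
2. We give an online algorithm that matches this bound in $S,A,H,\epsilon,K$ and $B$ simultaneously, throughout the range stated in the abstract (Theorem 2).
3. We show that any algorithm with the guarantee of Perp needs nearly as much memory as the model (Corollary 2). This cost is absent in contextual bandits and under known transitions (Proposition 1).
4. We develop a cut-and-paste argument for memory-bounded learners that choose their own data. Such learners can return at will to any part of the environment, so arguments for passive data streams do not apply.

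## 2 Related Work

**Policy identification.** Wagenmaker and Jamieson [2] and Narang et al. [1] give instance-dependent guarantees for a prescribed class in an MDP. Al-Marjani et al. [3] prove instance-dependent lower bounds, and Li et al. [4] treat contextual bandits. Jia et al. [5] study worst-case complexity as a function of the class. None of these works constrains memory.

**Model-free and model-based learning.** Without a policy constraint, model-free algorithms attain optimal rates in episodic, discounted and average-reward MDPs [8–11]. Sun et al. [12] prove an exponential separation with rich observations. Their definition of model-free restricts access to the state, and they note that it imposes no restriction in the tabular case.

**Memory–sample tradeoffs.** The main lower bounds concern learners that receive i.i.d. data [13–16]. The closest is due to Dagan and Shamir [16]: finding one slightly biased parity among $K$ candidates with $B$ bits takes $\widetilde\Omega(K/(B\epsilon^2))$ samples. We also use parities as test functions. Their argument exploits the fact that every short stretch of data is uninformative. An adaptive learner can instead spend a short stretch on one state–action pair and learn it accurately. For noiseless random access, known time–space lower bounds for explicit decision problems are only slightly superlinear [17]. We obtain a polynomial gap by using the freshness of the sampling noise.

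**Borrowed ideas.** Our proof draws on Hellinger cut-and-paste and subadditivity [18, 19], Fisher information bounds for short messages [20], and the division of a computation into stretches that each touch few inputs [21]. The waiting state and tree in our MDP follow Domingues et al. [22]. Our algorithm builds on reusable trajectories [23] and queue-based replay [24].

## 3 Preliminaries and Problem Setting

**Tabular MDPs.** We consider episodic, time-inhomogeneous MDPs with a fixed initial state and rewards in $[0,1]$. We write $V^\pi$ for the value of policy $\pi$, and $\phi^\pi(\xi)$ for the probability that it visits the triple $\xi=(h,s,a)$. The learner is given a class $\Pi$ of deterministic Markov policies. It must return $\hat\pi\in\Pi$ with $V^{\hat\pi}\ge V^{\pi^\star}-\epsilon$, where $\pi^\star$ is a best policy in $\Pi$.

**Bounded memory.** A *$B$-bit learner* carries $B$ bits from one episode to the next. It has free access to $\Pi$, the problem parameters, the episode number and a read-only random string. Its actions and next memory state are arbitrary functions of these, its memory, and its observations in the current episode. Its output is determined by its final memory and the random string.

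Let $n^\star(K,B)$ be the least $n$ with the following property. For every class of at most $K$ policies, some $B$-bit learner succeeds within $n$ episodes, on every MDP, with probability at least $2/3$.

**Notation.** Put

$$N=SAH,\qquad M=N\min\{S,\,H^2/\epsilon^2\},\qquad \iota=\Big\lceil C_0\ln\frac{NKH}{\epsilon\delta}\Big\rceil .$$

Here $C_0$ is a large absolute constant, and the failure probability $\delta$ is $1/3$ unless stated otherwise. The letter $C$ denotes absolute constants, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\iota$. We assume throughout that $\epsilon\le H/64$. The complexity measure of [1] is

$$\rho_\Pi=\sum_{h}\inf_{\omega}\max_{\pi\in\Pi}\frac{\sum_{s,a}(\phi^{\pi}-\phi^{\pi^\star})^2(h,s,a)\,/\,\phi^{\omega}(h,s,a)}{\max\{\epsilon,\,V^{\pi^\star}-V^\pi\}^2},$$

where $\omega$ ranges over exploration policies.

## 4 How Much Memory Does Policy Identification Need?

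### 4.1 Main Results

**Theorem 1 (Lower bound).** *Let $S\ge9$, $A\ge2$, $H\ge2\log_2S+6$ and $K\ge N$. For every $B$,*

$$n^\star(K,B)\ \ge\ \iota^{-C}\,\frac{NH^2}{\epsilon^2}\Big(1+\frac{\min\{K,M\}}{N+B}\Big).$$

*This holds even if the rewards are known. The same bound holds for the number of calls to a generative model.*

**Theorem 2 (Upper bound).** *For every class of $K$ policies and every $B\ge C\iota$, there is a $B$-bit learner that succeeds with probability $1-\delta$ within*

$$C\iota^5\,\frac{NH^2}{\epsilon^2}\Big(1+\frac{K}{N+B}\Big)$$

*episodes. If $B\ge C\iota^3M$, then $C\iota^3NH^2/\epsilon^2$ episodes suffice. The learner plays only policies in $\Pi$.*

The proofs are in Appendices B and C. Together the theorems give the following.

**Corollary 1.** *Assume the conditions of Theorem 1.*

1. *If $K\le M$ and $B\ge C\iota$, then $n^\star(K,B)=\widetilde\Theta\big(\frac{NH^2}{\epsilon^2}(1+\frac K{N+B})\big)$. For $B=\widetilde O(SAH)$ this is $\widetilde\Theta(KH^2/\epsilon^2)$.*
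2. *For every $K\ge N$, attaining $\widetilde O(SAH^3/\epsilon^2)$ episodes requires*
$$SAH+B=\widetilde\Omega\big(\min\{K,\ S^2AH,\ SAH^3/\epsilon^2\}\big),$$
*and this many bits suffice up to logarithms.*

The three terms correspond to a score for each policy, the model, and a replay buffer of $H^2/\epsilon^2$ transitions per triple.

**Corollary 2.** *Let $S$ be large, $2\le A\le S$ and $H=\lceil2\log_2S\rceil+6$. Suppose that a learner always succeeds with probability $2/3$ within*

$$\mathrm{poly}(H,\iota)\,(\rho_\Pi+\epsilon^{-2})+\mathrm{poly}(S,A,H,\iota)\,\epsilon^{-c}$$

*episodes, for a fixed $c<2$. Then it uses $S^2A/\mathrm{polylog}(S)$ bits for some class of at most $S^2AH$ policies and some $\epsilon=1/\mathrm{poly}(S)$.*

The guarantee of Perp [1, Theorem 1] has this form, with $c=5/3$. Corollary 2 is proved in Appendix D.

### 4.2 The Main Insight: A Defect That Can Be Moved

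This section is informal. In our hard MDP there are about $N$ triples with unknown transitions, which we call *rows*. Each policy visits $k\approx\log K$ rows and applies its own parity test at each. Every policy but one has a *defect*, which lowers its value by $2\epsilon$ and is divided between at most two of its rows. The best policy has no defect.

Reading one row accurately takes about $H^2/\epsilon^2$ episodes. With enough memory, the learner reads each row once and crosses off the defective policies.

Now divide the run of a small-memory learner into stretches, each reading a small fraction of the rows. In each stretch, almost every policy has an unread row, and its defect could be there. So the learner behaves in that stretch *exactly* as it would if the best policy were defective. The position of this imagined defect changes from stretch to stretch. To notice that no single position explains all the stretches, the learner must remember something about positions.

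We let each defect move continuously between rows. The sensitivity of the memory to such a movement is a Fisher information. Since the sampling noise is fresh, these informations sum to $\widetilde O(B)$ per stretch over all policies, at every value of the parameters. A typical policy therefore needs about $K/B$ stretches.

The main difficulty is that the learner may sample rows unevenly and adaptively. A short, intense burst on one row can leave much more Fisher information in memory. We handle this by a recursion over dyadic time scales, moving the imagined defect away from rows that are oversampled at each scale. A capped KL divergence limits the loss to a factor $1+O(1/\iota)$ per scale.

## 5 Achieving Theorem 2: The Replay Algorithm

The algorithm fills a small buffer, replays many policies on it, and discards it. A small buffer misses rare triples, which would bias the estimates. We therefore estimate the contribution of rare triples separately, from fresh episodes. That contribution has small variance, so few episodes are needed.

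Rewards are first rounded randomly to $\{0,1\}$, preserving their means. An *outcome* is a pair consisting of a reward and a next state.

> **Algorithm 1 (Replay).**
>
> *Parameters:* a depth $1\le q\le q_{\max}:=\lceil\iota H^2/\epsilon^2\rceil$ and a group size $g$. Set $t=8N\iota q$ and $r=\lceil\iota H^2/(q\epsilon^2)\rceil$.
>
> Split $\Pi$ into $\lceil K/g\rceil$ groups of size at most $g$. For each group $\Pi'$, repeat the following epoch until $\Pi'$ is empty, at most $\iota$ times.
>
> 1. Let $\omega$ follow an independent uniform member of $\Pi'$ in each episode. Play $t$ episodes of $\omega$. Let $\mathcal U$ be the set of triples visited fewer than $\iota$ times.
> 2. Repeat for $r$ rounds:
>    - Empty the buffer. Play $12t$ episodes of $\omega$, and store the first $q$ outcomes at each triple.
>    - For each $\pi\in\Pi'$, simulate $q$ trajectories. Read the stored outcomes in order, using each at most once for this policy. Abandon a trajectory, with return $0$, when it reaches $\mathcal U$.
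>    - Flag $\pi$ if it runs out of outcomes or abandons more than $\iota$ trajectories.
> 3. For each $\pi$ not flagged in this epoch, let $\widehat V^\pi$ be its average simulated return. If $q<12\iota H/\epsilon$, add the average of $(\text{return})\cdot\mathbf 1\{\mathcal U\text{ is visited}\}$ over $\iota r$ fresh episodes of $\pi$. Remove $\pi$ from $\Pi'$.
>
> Return the policy with the largest $\widehat V^\pi$, maintained as a running maximum.

Taking $g=Nq$ balances the memory used for scores against the memory used for the buffer.

## 6 When Is a Q-Table Sufficient?

The tradeoff comes from unknown transitions that depend on the learner's actions. It disappears in the following two cases.

**Proposition 1.** *For every class of $K$ policies, the following hold with probability $1-\delta$.*

1. *In a tabular contextual bandit with unknown context distribution and $\epsilon\le1$, $O(A\log(2K/\delta)/\epsilon^2)$ samples and $\widetilde O(SA)$ bits suffice.*
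2. *In an MDP with known transitions, $O(NH\log(2K/\delta)/\epsilon^2)$ episodes and $\widetilde O(N)$ bits suffice.*

In both cases, one table of reward totals yields an unbiased estimate for every policy (Appendix D). In our hard MDP, by contrast, each policy applies a different test to the next-state distributions of its rows.

## 7 Discussion

Narang et al. [1] separate contextual bandits from tabular RL through the samples needed to learn transitions. Our results separate the two settings through the memory needed to reuse those samples. In the minimax rate, the cost of being limited to a Q-table can be a factor of $S$.

**Limitations and future work.** When $K\gg M$ and $B\ll M$, our bounds determine the memory threshold but not the whole tradeoff. We do not know whether exponentially large classes force model-free learners to use superpolynomially many episodes. Our hard classes are chosen at random, and it would be interesting to find natural ones. The lower bound uses the requirement that the output belong to $\Pi$, so it is consistent with the optimality of Q-learning for unrestricted policies. We have not optimized logarithmic factors.

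## A Technical Results

For distributions with a common finite support, let $d^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. Their total variation distance is at most $d(P,Q)$. Define

$$\Psi(P\|Q)=\sum_zQ(z)\,\psi\Big(\frac{P(z)}{Q(z)}\Big),\qquad \psi(t)=\begin{cases}t\ln t-t+1,&t\le e,\\ t-e+1,&t\ge e.\end{cases}$$

**Lemma 1.**

(a) *$d^2/C\le\Psi\le Cd^2$ and $\Psi\le2$. Neither $d$ nor $\Psi$ increases when outcomes are merged.*

(b) *$\Psi(P_{XY}\|Q_{XY})\le\Psi(P_X\|Q_X)+\mathbb E_{X\sim P}\Psi(P_{Y|X}\|Q_{Y|X})$.*

(c) *For $\eta\in(0,1]$, $\Psi(P\|Q)\le(1+\eta)\Psi(P'\|Q)+(C/\eta)\,d^2(P,P')$.*

(d) *For sequences of any length, $d^2(P,Q)\le C\sum_i\mathbb E_P\,d^2(P_{X_i|X_{<i}},Q_{X_i|X_{<i}})$.*

(e) *For an event $Y$, $P(Y)\,d^2(P(\cdot|Y),Q(\cdot|Y))\le4\sum_{z\in Y}(\sqrt{P(z)}-\sqrt{Q(z)})^2$.*

*Proof.* The function $\psi$ is convex, which gives monotonicity of $\Psi$ under merging. The same is standard for $d$. The ratio $\psi(t)/(\sqrt t-1)^2$ is positive and continuous, with limits $1,2,1$ at $t=0,1,\infty$. So $\Psi$ and $d^2$ are comparable.

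Next, $\psi(t)=\min_{0\le s\le t}\{s\ln s-s+1+(t-s)\}$. Hence

$$\Psi(P\|Q)=\min_{0\le\tilde P\le P}\Big\{\sum\tilde P\ln(\tilde P/Q)+2\Big(1-\sum\tilde P\Big)\Big\}.$$

Taking $\tilde P=0$ gives $\Psi\le2$. Now take $\tilde P$ to be the product of the minimizers for the marginal and the conditionals. The objective becomes $\Psi(P_X\|Q_X)+\sum_x\tilde P_X(x)\Psi(P_{Y|x}\|Q_{Y|x})$. Since $\tilde P_X\le P_X$, this proves (b). Part (d) follows by iterating (b) and using (a).

The function $s\mapsto\sqrt{\psi(s^2)}$ is Lipschitz, because its derivative $s\psi'(s^2)/\sqrt{\psi(s^2)}$ stays bounded near $0$, $1$ and $\infty$. Minkowski's inequality gives $\sqrt{\Psi(P\|Q)}\le\sqrt{\Psi(P'\|Q)}+Cd(P,P')$, and (c) follows.

Part (e) is the inequality $\|u-\frac{\|u\|}{\|v\|}v\|\le2\|u-v\|$, applied to the restrictions of $\sqrt P$ and $\sqrt Q$ to $Y$. ∎

**Lemma 2.** *Let $X$ have at most $e^{\iota/4}$ independent Poisson coordinates with means in $[\lambda,3\lambda]$, where $\lambda\ge1$. Let $Y=f(\mathbf JX)$, where $\mathbf J$ is a matrix and $f$ is a convex 1-Lipschitz function applied coordinatewise. If a random variable $m$ takes at most $2^b$ values, with $b\ge1$, then*

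$$\mathbb E\big\|\mathbb E[Y\mid m]-\mathbb EY\big\|^2\le C\iota^2\lambda\|\mathbf J\|_{\rm op}^2\,b.$$

*Proof.* Clip each coordinate of $X$ to within $\iota\sqrt{3\lambda}$ of its mean, obtaining $\tilde X$. Bernstein's inequality gives $\mathbb P(|X_i-\mathbb EX_i|\ge s\sqrt{3\lambda})\le2e^{-s/4}$ for $s\ge1$. Thus $\mathbb E\|X-\tilde X\|^2\le C\lambda$, and it suffices to treat $\tilde Y=f(\mathbf J\tilde X)-\mathbb Ef(\mathbf J\tilde X)$.

We use Talagrand's inequality [25]: a convex 1-Lipschitz function of independent variables, each confined to an interval of length $w$, deviates from its median by $s$ with probability at most $4e^{-s^2/4w^2}$.

For a vector $a\ge0$, the map $x\mapsto\langle a,f(\mathbf Jx)\rangle$ is convex and $\|a\|\|\mathbf J\|_{\rm op}$-Lipschitz. Splitting a general $a$ into positive and negative parts and using Cauchy–Schwarz gives

$$\mathbb Ee^{\langle a,\tilde Y\rangle}\le e^{\kappa\|a\|^2/2},\qquad\kappa=C\iota^2\lambda\|\mathbf J\|_{\rm op}^2.$$

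For any event $E$, Jensen's inequality then gives $\langle a,\mathbb E[\tilde Y|E]\rangle\le\kappa\|a\|^2/2+\ln(1/\mathbb P(E))$. Optimizing over $a$ yields $\|\mathbb E[\tilde Y|E]\|^2\le2\kappa\ln(1/\mathbb P(E))$. Average this over the level sets of $m$. ∎

## B Proof of the Lower Bound

### B.1 The hard instances

Fix $k\ge1$. Let $S_0$ be the largest power of two at most $(S-3)/(3k)$, and let $D$ be a power of two with $2\le D\le S_0$. Put

$$H_0=\lfloor H/4\rfloor,\quad\theta=\frac{4k\epsilon}{H_0},\quad R_0=S_0AH_0,\quad R=kR_0,\quad K_0=R_0(D-1).$$

Then $N/72\le R\le N$ and $\theta\le32k\epsilon/H$.

**The MDP.** There are an initial state, good and bad absorbing states, and $k$ branches. Each branch has a waiting state, a binary tree with $S_0$ leaves, and $D$ outcome states indexed by $z\in\mathbb F_2^{\log_2D}$. This uses at most $3+3kS_0\le S$ states. An episode proceeds as follows.

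1. The initial state leads to the waiting state of a uniformly random branch.
2. The agent leaves the waiting state at a step of its choice among $2,\dots,H_0+1$. It then steers deterministically to a leaf and takes an action.
3. These choices determine a *row*: a branch, a departure time, a leaf and an action. Each branch has $R_0$ rows. Row $i$ leads to outcome state $z$ with probability $p_i(z)$.
4. At an outcome state, the first action leads to the good state and all others lead to the bad state.

The good state pays 1 in each of the last $H_0$ steps, and all other rewards are zero. The assumption on $H$ ensures that absorption occurs by the first of these steps. All unspecified transitions lead to the bad state.

**The policies.** Let $\chi_u(z)=(-1)^{\langle u,z\rangle}$. For each branch $j$, choose a bijection $\pi\mapsto(i(\pi,j),u(\pi,j))$ from an index set of size $K_0$ to the pairs consisting of a row of that branch and a nonzero $u$. In branch $j$, policy $\pi$ goes to row $i(\pi,j)$, and then enters the good state exactly when $\chi_{u(\pi,j)}(z)=1$. These policies form $\Pi$.

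**The transitions.** Given $x=(x_\pi)_{\pi\in\Pi}$ with $x_\pi\in[0,1]^k$, set

$$p_i(z)=\frac1D\Big(1+\theta\sum_{(\pi,j):\,i(\pi,j)=i}\big(\tfrac1k-x_{\pi,j}\big)\chi_{u(\pi,j)}(z)\Big).\tag{1}$$

Call $x$ *valid* if $Dp_i(z)\in[1/2,3/2]$ for all $i,z$. For valid $x$, orthogonality of the characters gives

$$V^\pi=H_0/2+2\epsilon\,(1-\|x_\pi\|_1).\tag{2}$$

Add the random branch choices to the learner's random string. An episode is then one *query*: the learner selects a row and receives a sample from it. A call to a generative model is also at most one query. It therefore suffices to bound the number $n$ of queries.

**A bound independent of memory.** Take $k=1$ and $D=2$. Then $4\le R_0=K_0\le K$ and $\theta\le1/2$. Compare the instance with all $x_\pi=1$ to the $R_0$ instances in which a single $x_\pi$ is $0$. Each differs from the first in one row, with KL divergence at most $\theta^2$ per sample. The chain rule, Pinsker's inequality and Jensen's inequality give

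$$2/3\le1/R_0+\sqrt{n\theta^2/(2R_0)}.$$

Hence $n\ge NH^2/(C\epsilon^2)$.

**Parameters for the main case.** Replace $K$ by $\min\{K,\lfloor M\rfloor\}$, keeping $\iota$ fixed. By the preceding bound, we may assume

$$K>\iota^{C_1}(N+B)\tag{3}$$

for a constant $C_1\ge10$ chosen at the end. No constant $C$ below depends on $C_1$. We may also assume $n\le KH^2/\epsilon^2$, since otherwise the theorem holds.

Take $k=\lceil\log_2(4K)\rceil\le\iota$, and let $D$ be the largest power of two at most $K/(N\iota^6)$. Using (3) and $K\le M$, we have

$$2\le D\le S_0,\qquad K/\iota^8\le K_0\le K,\qquad\theta^2D\iota^2\le1.\tag{4}$$

**Lemma 3.** *The bijections can be chosen so that, for every set of at most $R_0/2$ rows, fewer than $R$ policies have all their rows in that set.*

*Proof.* Choose the bijections independently and uniformly. Fix such a set and fix $R$ policies. In each branch, the probability that all their rows fall in the set is at most $2^{-R}$, by sampling without replacement. A union bound gives failure probability at most $2^RK_0^R2^{-kR}\le2^{-R}$. ∎

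Fix such bijections.

**The prior.** Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$, and let $\Gamma$ be the union of the segments $[e_i,e_j]$. Define a distribution $\mu$ on $\Gamma$. With probability $1/2$ it picks a uniform vertex. Otherwise it picks a uniform point on a uniform segment. Every coordinate has mean $1/k$.

Write $x_{-\pi}$ for the parameters of the policies other than $\pi$. Call $x_{-\pi}$ *tame* if every sum in (1), with the term of $\pi$ omitted, has absolute value at most $1/(4\theta)$. Then $x$ is valid for every choice of $x_\pi$.

Draw the components of $x_{-\pi}$ independently from $\mu$. The terms in each sum belong to distinct policies, so they are independent and centered. By Hoeffding's inequality and (4), $x_{-\pi}$ is tame with probability at least $1-2RDe^{-\iota^2/8}\ge0.99$.

Now draw $\pi$ uniformly, draw $x_{-\pi}$ in this way, and set $x_\pi=0$. By (2), $\pi$ is the only $\epsilon$-optimal policy. By averaging, we can fix the learner's random string so that

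$$\mathbb P(x_{-\pi}\text{ is tame and }\hat\pi\ne\pi)\le1/3.\tag{5}$$

From now on, the learner is deterministic.

### B.2 Blocks and alarms

Set

$$W=\Big\lfloor\frac{R_0}{100k\iota}\Big\rfloor,\qquad b_\ell=2^\ell\big\lceil(\theta\iota)^{-2}\big\rceil,\qquad v_\ell=\theta^2b_{\ell+1}=2^\ell v_0.$$

Then $W\ge N/\iota^4$, $b_0\ge D$ and $2\iota^{-2}\le v_0\le4\iota^{-2}$. Let $L\ge0$ be the least integer with $T:=Wb_L\ge n$, and pad the run to $T$ queries. We have $L+2\le\iota$ and $\log_2(T+1)\le\iota$.

For $0\le\ell\le L+1$, divide time into consecutive *blocks of level $\ell$*, each of length $Wb_\ell$. The blocks form a binary tree. The whole run is a block of level $L$, and level $L+1$ only provides it with a parent.

A block rings an *alarm* for row $i$ when row $i$ is queried for the $b_\ell$-th time within that block, where $\ell$ is the block's level. Each block rings at most $W$ alarms.

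Enlarge the learner's memory at time $t$. For each row and each block containing $t$, record the number of queries so far and the time of the alarm, if any. Call the result the *state* $m_t$. The states form a Markov chain, and each takes at most $2^{B'}$ values, where $B'=B+2N\iota^2$.

Fix a block $I=(a,b]$ of level $\ell\le L$ and a reachable start state $m_a=m$. Write $m'=m_b$ for the end state. For $a\le t\le b$, let $\mathcal G_t$ be generated by the alarms rung up to time $t$ by $I$ and its ancestors, including their rows, levels and times. These are functions of $m'$, and $\mathcal G_a$ is trivial. Let $\mathcal G_\infty$ be generated by $m'$.

For a policy $\pi$ and $j\in[k]$, define two stopping times.

- $\tau_j$ is the first $t\in[a,b]$ by which $I$ or an ancestor has rung an alarm for row $i(\pi,j)$.
- $\tau_j^+\ge\tau_j$ is defined in the same way, using only strict ancestors.

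Each equals $\infty$ if there is no such time. Call $j$ *cold* at $(I,m)$ if $\tau_j>a$, or equivalently $\tau_j^+>a$. Put $\sigma=\max_j\tau_j$.

The block $I$ and its ancestors ring alarms for at most $(L+2)W\le R_0/2$ rows. By Lemma 3,

$$\text{on every run, fewer than $R$ policies have }\sigma<\infty.\tag{6}$$

Answer the queries within $I$ from independent i.i.d. stacks $Z_{i,1},Z_{i,2},\dots\sim p_i$. By the time a row has been queried $b_{\ell+1}$ times within $I$, the parent of $I$ has rung an alarm for it. Therefore

$$\mathcal G_{\tau_j^+}\text{ depends on the stack of row }i(\pi,j)\text{ only through its first }b_{\ell+1}\text{ entries}.\tag{7}$$

### B.3 The information in one block

Fix a valid $x$. For each row $i$, draw an independent $\nu_i\sim\mathrm{Poisson}(2b_{\ell+1})$, and put $n_i=\max\{\nu_i,b_{\ell+1}\}$. For $i=i(\pi,j)$, define

$$\zeta_{\pi,j}(z)=\frac{\theta\chi_{u(\pi,j)}(z)}{Dp_i(z)},\qquad G_{\pi,j}=\sum_{t\le n_i}\zeta_{\pi,j}(Z_{i,t}),\qquad\Lambda_{\pi,j}=\prod_{t\le n_i}\big(1+\zeta_{\pi,j}(Z_{i,t})\big).$$

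Lowering $x_{\pi,j}$ by $s$ multiplies $p_i$ by $1+s\zeta_{\pi,j}$. So $G_{\pi,j}$ is a score and $\Lambda_{\pi,j}$ is a likelihood ratio. Under $p_i$ we have $\mathbb E\zeta=0$, $|\zeta|\le2\theta$ and $\mathbb E\zeta^2\le2\theta^2$.

Define the *cost* $c_I^\pi(m,x)$ to be zero unless every $j$ in the support of $x_\pi$ is cold at $(I,m)$. In that case, set

$$c_I^\pi(m,x)=\mathbb P(\sigma<\infty)+\sum_j\mathbb E\big(\mathbb E[G_{\pi,j}\mid m']\big)^2+\mathbf 1\{\ell=0\}\sum_j\mathbb E\big(\mathbb E[\Lambda_{\pi,j}\mid m']-1\big)^2.$$

All expectations are under $x$, starting from $m$.

**Lemma 4.** *For all $I$, $m$ and valid $x$, $\ \sum_\pi c_I^\pi(m,x)\le C\iota^2v_\ell B'$.*

*Proof.* By (6), the first terms sum to at most $R\le\iota^2v_\ell B'$.

Define $G'$ and $\Lambda'$ using $\nu_i$ in place of $n_i$. They differ from $G$ and $\Lambda$ only if $\nu_i<b_{\ell+1}$, which has probability at most $e^{-D/4}$. Given this event, martingale orthogonality bounds the mean squared differences by $2v_\ell$ and, when $\ell=0$, by $e^{2v_0}-1\le4v_0$. There are at most $RD$ pairs $(\pi,j)$, so the total squared error is at most $CRv_\ell$. It suffices to treat $G'$ and $\Lambda'$.

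Let $X_{i,z}$ count the occurrences of $z$ among the first $\nu_i$ entries of stack $i$. These counts are independent Poisson variables with means in $[\lambda,3\lambda]$, where $\lambda=b_{\ell+1}/D\ge1$. We have $G'=\mathbf JX$ for a block-diagonal matrix with entries $\zeta_{\pi,j}(z)$. Orthogonality of the characters gives $\|\mathbf J\|_{\rm op}\le2\theta\sqrt D$. Lemma 2 therefore bounds the score terms by $C\iota^2v_\ell B'$.

Now let $\ell=0$. Since $\chi_u(z)=\pm1$, within each row we can write

$$\ln(1+\zeta_{\pi,j}(z))=\alpha(z)\chi_{u(\pi,j)}(z)+\beta(z),\qquad|\alpha|\le4\theta,\quad|\beta|\le4\theta^2.$$

Thus $\ln\Lambda'=\mathbf J'X$, with $\|\mathbf J'\|_{\rm op}\le4\theta\sqrt D+4\theta^2D\le8\theta\sqrt D$.

Let $f(s)=e^s$ for $s\le1$ and $f(s)=es$ for $s\ge1$. This function is convex and $e$-Lipschitz, so Lemma 2 gives the required bound for $f(\ln\Lambda')$.

It remains to compare $f(\ln\Lambda')$ with $\Lambda'$. Hoeffding's lemma gives $\mathbb E(1+\zeta)^\iota\le e^{2\iota^2\theta^2}$, and $\iota\theta\le1$. Hence each coordinate satisfies

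$$\mathbb E(\Lambda')^\iota=\exp\big(2b_1(\mathbb E(1+\zeta)^\iota-1)\big)\le e^{C\iota^2v_0}\le C.$$

It follows that $\mathbb E(\Lambda'-f(\ln\Lambda'))^2\le\mathbb E[(\Lambda')^2\mathbf 1\{\Lambda'>e\}]\le Ce^{-\iota}$. Summed over all coordinates, this is at most $CRv_0$. ∎

### B.4 Gluing the defective instances

Fix $\pi$ and a tame $x_{-\pi}$ until the end of B.5. For a block $I$ and start state $m$, let $Q_y$ be the law of $m'$ when $x_\pi=y$. Write $Q_j=Q_{e_j}$. Thus $Q_0$ is the law when $\pi$ is the best policy. All these laws have the same support.

Write $c_I(m,y)$ for the cost at $x_\pi=y$, and put $\bar c_I(m)=\int c_I(m,y)\,\mu(dy)$. For a stopping time $\tau$, let $[m']_\tau$ be the atom of $\mathcal G_\tau$ containing $m'$. Let $d_\tau$ and $\Psi_\tau$ denote divergences restricted to $\mathcal G_\tau$.

Put $\sigma_0=a$, $\sigma_j=\max\{\tau_1,\dots,\tau_j\}$ for $1\le j\le k$, and $\sigma_{k+1}=\infty$. With $Q_{k+1}:=Q_0$, define the probability distribution

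$$\bar Q(m')=\prod_{j=1}^{k+1}Q_j\big([m']_{\sigma_j}\,\big|\,[m']_{\sigma_{j-1}}\big).$$

This law follows $Q_j$ for the first $j$ whose row has no alarm. It follows $Q_0$ once all $k$ rows have alarms.

Define $F_I(m)=\Psi(\bar Q\|Q_0)$. The ratio $\bar Q/Q_0$ is $\mathcal G_\sigma$-measurable, and every atom of $\mathcal G_\sigma$ is an atom of some $\mathcal G_{\tau_j}$. Hence

$$F_I(m)=\Psi_\sigma(\bar Q\|Q_0),\qquad d_\sigma^2\le\sum_jd_{\tau_j}^2.\tag{8}$$

Finally, let $\Gamma(m')$ be the set of $y\in\Gamma$ such that $\tau_j^+(m')=\infty$ for every $j$ in the support of $y$.

**Lemma 5.**

(a) *$\sum_jd^2_{\tau_j^+}(Q_j,\bar Q)\le Ck^2\bar c_I(m)$.*

(b) *Suppose that $0\le f\le2$, $g\ge0$, and $f(m')\le\int_{\Gamma(m')}g(m',y)\,\mu(dy)$ for every $m'$. Then, for $\eta\in(0,1]$,*

$$\mathbb E_{\bar Q}f\le(1+\eta)\int\mathbb E_{Q_y}\,g(m',y)\,\mu(dy)+\frac{Ck^2}{\eta}\,\bar c_I(m).$$

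*Proof.* For distinct cold $i,j\in[k]$, let $y(s)=(1-s)e_i+se_j$, and define

$$\mathcal E_{ij}=\int_0^1\sum_Y\Big(\partial_s\sqrt{Q_{y(s)}(Y)}\Big)^2ds,$$

where $Y$ ranges over the atoms of $\mathcal G_{\tau_i^+\wedge\tau_j^+}$. By (7),

$$\partial_sQ_{y(s)}(Y)=\mathbb E_{y(s)}\big[\mathbf 1_Y\,(G_{\pi,i}-G_{\pi,j})\big].$$

Conditional Jensen then gives $\mathcal E_{ij}\le\frac12\int_0^1c_I(m,y(s))\,ds$. By the definition of $\mu$,

$$\sum_{i<j\text{ cold}}\mathcal E_{ij}+\sum_jc_I(m,e_j)\le Ck^2\bar c_I(m).\tag{9}$$

By Cauchy–Schwarz, we also have

$$\sum_Y\max_{s,s'}\Big(\sqrt{Q_{y(s)}(Y)}-\sqrt{Q_{y(s')}(Y)}\Big)^2\le\mathcal E_{ij}.\tag{10}$$

(a) If $j$ is not cold, its term is zero. Otherwise apply Lemma 1(d), with expectations under $Q_j$, along the filtration $\mathcal G_{\sigma_i\wedge\tau_j^+}$ for $i=0,\dots,k+1$.

A stage $i\le k$ reveals something only on the event $\{\sigma_{i-1}<\sigma_i\wedge\tau_j^+\}$. On this event $i$ is cold, $\sigma_i=\tau_i$, and $\bar Q$ uses the conditional law of $Q_i$. The stage contributes zero if $i=j$. Otherwise, by Lemma 1(e) and (10), it contributes at most

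$$4d^2_{\tau_i\wedge\tau_j^+}(Q_j,Q_i)\le4\mathcal E_{ij}.$$

The last stage contributes at most $2Q_j(\sigma<\infty)\le2c_I(m,e_j)$. Sum over $j$ and use (9).

(b) Let $E=\{m':\Gamma(m')\ne\emptyset\}$. The function $f$ vanishes outside $E$. On $E$, define

$$w(m')=\min_{y\in\Gamma(m')}Q_y(m').$$

Take a minimizer $y$ and an index $j$ in its support. Then $\{m'\}$ is an atom of $\mathcal G_{\tau_j^+}$. Either $y=e_j$, or $y$ is interior to a segment $[e_i,e_j]$ and $\{m'\}$ is an atom of $\mathcal G_{\tau_i^+\wedge\tau_j^+}$. Compare both $\bar Q(m')$ and $w(m')$ with $Q_j(m')$. Part (a), (9) and (10) give

$$\sum_{m'\in E}\big(\sqrt{\bar Q(m')}-\sqrt{w(m')}\big)^2\le Ck^2\bar c_I(m).$$

Now use $\bar Q\le(1+\eta)w+(2/\eta)(\sqrt{\bar Q}-\sqrt w)^2$. The second term is controlled by $f\le2$. For the first, $w(m')f(m')\le\int Q_y(m')g(m',y)\,\mu(dy)$. ∎

### B.5 Cut and paste across time scales

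Run the chain through $I$ from $m$, with $x_\pi=y$. Let $\Phi_I(m,y)$ be the expected total cost of $I$ and all its descendants, each evaluated at its own start state. Put $\bar\Phi_I(m)=\int\Phi_I(m,y)\,\mu(dy)$.

The quantity $\bar\Phi$ involves only instances in which $\pi$ is defective. The next lemma shows that it also controls the instance in which $\pi$ is best.

**Lemma 6.** *For every block $I$ of level at most $L$ and every start state $m$, $\ F_I(m)\le C\iota^5\,\bar\Phi_I(m)$.*

*Proof.* We prove $F_I\le\kappa_\ell\bar\Phi_I$ by induction on the level $\ell$, for suitable constants $\kappa_\ell$.

*Level 0.* Let $j$ be cold. By (7), the likelihood ratio of $Q_0$ to $Q_j$ on $\mathcal G_{\tau_j}$ is $\mathbb E_{e_j}[\Lambda_{\pi,j}\mid\mathcal G_{\tau_j}]$. Since $d^2$ is at most the $\chi^2$ divergence, $d^2_{\tau_j}(Q_j,Q_0)\le c_I(m,e_j)$. This also holds when $j$ is not cold, as the left side is then zero. By (8), (9) and Lemma 5(a),

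$$F_I\le C\sum_j\big[d^2_{\tau_j}(\bar Q,Q_j)+d^2_{\tau_j}(Q_j,Q_0)\big]\le Ck^2\bar c_I.$$

So we may take $\kappa_0=Ck^2$.

*Induction step.* Let $I_1,I_2$ be the children of $I$, and let $m_1$ be the state between them. Superscripts indicate the block. We have

$$\bar\Phi_I=\bar c_I+\bar\Phi_{I_1}+\Xi,\qquad\Xi:=\int\mathbb E_{m_1\sim Q_y^{I_1}}\Phi_{I_2}(m_1,y)\,\mu(dy).$$

An alarm rung by a strict ancestor of $I_1$ remains in force throughout $I_2$. Hence

$$\Phi_{I_2}(m_1,y)=0\quad\text{unless }y\in\Gamma(m_1),\tag{11}$$

where $\Gamma(m_1)$ refers to the block $I_1$.

Let $Q'$ be the law of the end state obtained by applying $\bar Q^{I_1}$ and then $\bar Q^{I_2}$. We compare $Q'$ first with $Q_0^I$ and then with $\bar Q^I$. Set $\eta=1/\iota$.

By Lemma 1(a) and (b),

$$\Psi(Q'\|Q_0^I)\le F_{I_1}(m)+\mathbb E_{m_1\sim\bar Q^{I_1}}F_{I_2}(m_1).$$

By the induction hypothesis and (11), Lemma 5(b) applies in $I_1$ with $f=F_{I_2}$ and $g=\kappa_{\ell-1}\Phi_{I_2}$. This gives

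$$\Psi(Q'\|Q_0^I)\le\kappa_{\ell-1}\bar\Phi_{I_1}+(1+\eta)\kappa_{\ell-1}\Xi+\frac{Ck^2}\eta\bar c_{I_1}\le\Big((1+\eta)\kappa_{\ell-1}+\frac{Ck^2}\eta\Big)\bar\Phi_I.\tag{12}$$

Next fix $j$. The atom of $\mathcal G^I_{\tau_j}$ can be determined in two stages. First reveal the atom of $I_1$ at its stopping time $\tau_j^+$. If that time is finite, nothing more is needed. Otherwise the atom is $\{m_1\}$, and we reveal the atom of $I_2$ at its stopping time $\tau_j^+$. By Lemma 1(a) and (d),

$$d^2_{\tau_j}(Q',Q_j^I)\le C\,d^2_{\tau_j^+}(\bar Q^{I_1},Q_j^{I_1})+C\,\mathbb E_{m_1\sim\bar Q^{I_1}}\,d^2_{\tau_j^+}(\bar Q^{I_2},Q_j^{I_2}).$$

Lemma 5(a) bounds the first term by $Ck^2\bar c_{I_1}$. It also bounds the last integrand by $\min\{2,\,Ck^2\bar\Phi_{I_2}(m_1)\}$. Applying Lemma 5(b) with parameter 1, and using (11), gives $d^2_{\tau_j}(Q',Q_j^I)\le Ck^2\bar\Phi_I$. Together with (8) and Lemma 5(a) for $I$, this yields

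$$d^2_\sigma(\bar Q^I,Q')\le Ck^3\bar\Phi_I.\tag{13}$$

Finally, (8) and Lemma 1(c) give

$$F_I\le(1+\eta)\Psi(Q'\|Q_0^I)+(C/\eta)\,d_\sigma^2(\bar Q^I,Q').$$

By (12) and (13), we may take $\kappa_\ell=(1+\eta)^2\kappa_{\ell-1}+Ck^3/\eta$. Since $k,L\le\iota=1/\eta$, we obtain $\kappa_\ell\le C\iota^5$ for all $\ell\le L$. ∎

### B.6 Proof of Theorem 1

Let $I$ be the whole run. For a quantity $X$ depending on $\pi$ and $x_{-\pi}$, write $\langle X\rangle=\mathbb E[X\,\mathbf 1\{x_{-\pi}\text{ is tame}\}]$, where $\pi$ is uniform and $x_{-\pi}$ is drawn from the prior.

*The learner must distinguish $Q_0$ from $Q_1$.* The event $E_\pi=\{\tau_1=\infty,\ \hat\pi\ne\pi\}$ belongs to $\mathcal G_{\tau_1}$. By (5), $\langle Q_0(E_\pi)\rangle\le1/3$.

On any run, $I$ and its parent ring at most $2W$ alarms, and each row belongs to $D-1$ policies. So $E_\pi$ fails for at most $1+2W(D-1)$ policies. Apply this with all components of $x$ drawn from $\mu$, on the event that $x$ is valid. Since $\mu(\{e_1\})=1/(2k)$,

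$$\langle Q_1(E_\pi^c)\rangle\le\frac{2k}{K_0}\big(1+2W(D-1)\big)\le0.1.$$

Therefore $\langle d_{\tau_1}(Q_1,Q_0)\rangle\ge0.99-0.1-1/3\ge1/2$. By Jensen's inequality, $\langle d^2_{\tau_1}(Q_1,Q_0)\rangle\ge1/4$.

*Distinguishing them is expensive.* By Lemmas 1(a), 5(a) and 6,

$$d^2_{\tau_1}(Q_1,Q_0)\le2d^2_{\tau_1}(Q_1,\bar Q)+2d^2(\bar Q,Q_0)\le C\iota^5\bar\Phi_I.$$

In $\langle\bar\Phi_I\rangle$, the parameter $x_\pi$ is also drawn from $\mu$. Replace tameness by the weaker condition that $x$ is valid. The law of $x$ and of the run then no longer depends on $\pi$, so we can sum over $\pi$ using Lemma 4. There are $2^{L-\ell}$ blocks of level $\ell$, and hence

$$\langle\bar\Phi_I\rangle\le\frac1{K_0}\sum_{\ell=0}^L2^{L-\ell}\,C\iota^2v_\ell B'\le\frac{C\iota^3v_LB'}{K_0}.$$

Combining the two bounds with (4) gives

$$v_L\ge\iota^{-C_2}\frac K{N+B}$$

for an absolute constant $C_2$. Choose $C_1=\max\{10,C_2\}$. Then (3) gives $v_L>1>v_0$, so $L\ge1$. By the minimality of $L$,

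$$n>Wb_{L-1}=\frac{Wv_L}{4\theta^2}\ge\iota^{-C}\,\frac{NH^2}{\epsilon^2}\cdot\frac K{N+B}.\qquad∎$$

## C Proof of the Upper Bound

**The good event.** In each round of Algorithm 1, generate the outcomes at each triple from a fresh infinite i.i.d. stack. The buffer holds a prefix of each stack.

For each active policy, consider the *ideal* simulation that can read the entire stacks. Conditionally on the history before the round, it produces $q$ independent trajectories of that policy, stopped at $\mathcal U$. The actual simulation agrees with it unless the buffer runs out.

A binomial variable $X$ satisfies

$$\tfrac12\mathbb EX-\tfrac\iota2\le X\le2\,\mathbb EX+\tfrac\iota2\tag{14}$$

with probability at least $1-2e^{-\iota/C}$. We require (14) for every real visit count, every ideal visit count and every ideal count of abandoned trajectories. We also require the two estimation bounds below, which have failure probabilities of the same form. There are $\mathrm{poly}(N,K,H/\epsilon,\iota)$ such events, so all hold with probability at least $1-\delta$.

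**Each epoch removes half of the active policies.** By (14), $t\phi^\omega(\xi)\le3\iota$ on $\mathcal U$, and $t\phi^\omega(\xi)\ge\iota/4$ off $\mathcal U$.

Let $u(\pi)$ be the probability that $\pi$ visits $\mathcal U$. Call $\pi\in\Pi'$ *typical* if

$$q\,u(\pi)\le1\qquad\text{and}\qquad q\phi^\pi(\xi)\le t\phi^\omega(\xi)\ \text{ for all }\xi.$$

The average of $q\,u(\pi)$ over $\Pi'$ is at most $3N\iota q/t=3/8$. By Markov's inequality, the first condition fails for at most a $3/8$ fraction of $\Pi'$. By Markov's inequality and a union bound, the second fails for at most an $Nq/t\le1/8$ fraction. So at least half of $\Pi'$ is typical.

In each round, a triple $\xi\notin\mathcal U$ is visited at least $6t\phi^\omega(\xi)-\iota/2\ge4t\phi^\omega(\xi)$ times. A typical policy needs at most

$$\min\{q,\ 2q\phi^\pi(\xi)+\iota/2\}\le\min\{q,\ 4t\phi^\omega(\xi)\}$$

outcomes there, so it does not run out. It abandons at most $2+\iota/2\le\iota$ trajectories. Thus no typical policy is flagged, and each group is emptied within $\iota$ epochs.

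**The estimates are accurate.** Write $V^\pi=V^\pi_{\rm common}+V^\pi_{\rm rare}$, where $V^\pi_{\rm rare}$ is the contribution of trajectories that visit $\mathcal U$.

Since $rq\ge\iota H^2/\epsilon^2$, Hoeffding's inequality shows that the ideal average is within $\epsilon/4$ of $V^\pi_{\rm common}$. For an unflagged policy, the actual and ideal averages coincide. For such a policy, (14) also gives $u(\pi)\le3\iota/q$.

If $q\ge12\iota H/\epsilon$, then $V^\pi_{\rm rare}\le Hu(\pi)\le\epsilon/4$. Otherwise each correction sample lies in $[0,H]$ and has variance at most $3\iota H^2/q$. Bernstein's inequality shows that $\iota r$ samples estimate $V^\pi_{\rm rare}$ within $\epsilon/4$, except with probability $2e^{-\iota/128}$.

In both cases $|\widehat V^\pi-V^\pi|\le\epsilon/2$, so the output is $\epsilon$-optimal.

**Resources with $g=Nq$.** Steps 1 and 2 use at most $C\iota^2NH^2/\epsilon^2$ episodes per epoch. Step 3 uses at most $C\iota^2H^2/(q\epsilon^2)$ episodes per policy. The total is at most

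$$C\iota^3\frac{H^2}{\epsilon^2}\Big(N+\frac Kq\Big).\tag{15}$$

The buffer, counts, scores and flags occupy at most $C'Nq\iota$ bits, for an absolute constant $C'$.

**Resources when $B\ge C\iota^3M$.** Take $q=q_{\max}$ and $g=K$. Then $r=1$, there are no corrections, and the number of episodes is at most $C\iota^3NH^2/\epsilon^2$.

Store no scores or flags. Instead, keep $\mathcal U$ and the buffer from every epoch, and recompute the scores and the active set from them. Store each triple's buffer as a multiset, which takes at most $C\iota\min\{S,q\}$ bits. Order it for replay by a uniform permutation read from the random string.

The reordered stacks are still independent and i.i.d. Indeed, condition on the policies played and on the stacks and permutations of all earlier steps. The buffer lengths at step $h$ are then fixed, while the stacks at step $h$ are fresh. Permuting a fixed-length prefix preserves their law. So the analysis above applies, and the memory used is at most $C\iota^3M$.

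**The remaining values of $B$.** If $C'N\iota\le B<C\iota^3M$, take $q=\min\{\lfloor B/(C'N\iota)\rfloor,\,q_{\max}\}$. Then $q\ge B/(CN\iota^2)$, and (15) gives the theorem.

If $B<C'N\iota$, run each policy for $\lceil\iota H^2/\epsilon^2\rceil$ episodes and keep a running maximum. This uses $C\iota$ bits and $C\iota KH^2/\epsilon^2$ episodes, which is within the stated bound. ∎

## D Proofs of Proposition 1 and Corollary 2

**Proof of Proposition 1.** Round the rewards randomly to $\{0,1\}$.

For a contextual bandit, play uniform actions for $n$ rounds and store the total reward $Y(s,a)$ of each pair. The estimate $\frac An\sum_sY(s,\pi(s))$ is unbiased. It averages independent terms in $[0,A]$ with variance at most $A$. Bernstein's inequality and a union bound give the first claim.

For known transitions, choose a mixture $\omega$ over $\Pi$ that maximizes $\sum_\xi\ln\phi^\omega(\xi)$, where the sum is over triples reachable by $\Pi$. The first-order optimality condition is

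$$\sum_\xi\phi^\pi(\xi)/\phi^\omega(\xi)\le N\qquad\text{for all }\pi\in\Pi.$$

Play $\omega$ for $n$ episodes and store the total reward $Y(\xi)$ of each triple. The estimate $\frac1n\sum_\xi Y(\xi)\phi^\pi(\xi)/\phi^\omega(\xi)$ is unbiased. Each episode contributes a term in $[0,N]$ whose second moment is at most $H\sum_\xi\phi^\pi(\xi)^2/\phi^\omega(\xi)\le HN$. Bernstein's inequality and a union bound give the second claim. ∎

**Proof of Corollary 2.** Apply the same design to each step separately. Since $(\phi^\pi-\phi^{\pi^\star})^2\le\phi^\pi+\phi^{\pi^\star}$, every instance satisfies $\rho_\Pi\le2N/\epsilon^2$.

Take $K=S^2AH$ and $\epsilon=S^{-p}$, for a sufficiently large constant $p$. Then $M=K$, and the term in $\epsilon^{-c}$ is dominated by $N/\epsilon^2$. The learner therefore uses at most $\mathrm{polylog}(S)\,N/\epsilon^2$ episodes. Theorem 1 gives $N+B\ge S^2AH/\mathrm{polylog}(S)$, and the claim follows for large $S$. ∎
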